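\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Maximin Efficiency of Joint QoL--Survival Summaries\\ under Truncation by Death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\centerline{\sc Summary}
\noindent
When quality of life (QoL) is truncated by death, Martinussen et al.\ (2026) describe a treatment effect by two probabilities: that of being alive, and that of being alive with QoL above a threshold. We ask how much of the evidence for a benefit this summary is guaranteed to retain, and how much any alternative could retain. The setting is a balanced randomized trial with a continuous marker, completely independent censoring and no covariates. Benefit means that the arms are likelihood-ratio ordered, with death ranked lowest. The answers depend on one number $\ell$, the length on a log-odds-type scale of the range of outcomes over which the effect may vary. Without censoring, we find the worst-case local efficiency of the two-probability summary exactly; with the best threshold it is of order $e^{-\ell/3}$. For the best asymptotically linear summary of dimension $k$, the reciprocal of the worst-case efficiency lies between $(\ell+4)/(4k)$ and $\ell/(4k)+3$. For fixed $\ell$ and large $k$, the information lost is asymptotic to $\ell/(\pi^2k)$. Finally, we let $\ell$ grow with the sample size and determine the limiting maximin power over all tests. The information required is of order $\sqrt\ell$, with an explicit sharp constant. A simple rank test attains this limit, and it is asymptotically the only test that does.

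\bigskip

\section{Introduction}

In trials among severely ill patients, quality of life (QoL) is often scheduled for a visit that many participants do not live to attend. The analysis must then report survival and QoL together. \citet{martinussen2026} argue that one number cannot do this without strong assumptions. They report the probability of surviving to a landmark time and the probability of surviving with QoL above a threshold, display the pair in a simplex, and construct debiased estimators. They also suggest using several thresholds and testing weighted sums of the contrasts. Their estimators are efficient for the chosen estimands. This leaves open how efficient the choice of estimands is, since a trial may contain strong evidence of benefit that the reported contrasts do not carry.

Earlier work on this question falls into three groups. The first uses a single score. Worst-rank analyses place death below every QoL value \citep{lachin1999}, and other marginal estimands have been proposed more recently \citep{zhao2026}. The score with the best worst-case efficiency against ordered alternatives is classical \citep{abelson1963,schaafsma1966,gastwirth1966}, but this theory concerns one linear statistic, whereas the simplex is two-dimensional. The second group studies the loss from grouping a continuous variable \citep{cox1957,connor1972}. There the form of the effect is specified and only the cut-points are optimized. The last group uses the whole distribution, through order-restricted likelihood ratio tests \citep{bartholomew1959,dykstra1995} or maximally selected statistics \citep{miller1982}. For a monotone mean in a $d$-dimensional Gaussian model, \citet{wei2019} showed that the squared minimax testing radius is of order $\sqrt{\log d}$, without determining the constant.

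Here we compare the three strategies in one model: a balanced trial with a continuous marker, completely independent censoring, no covariates and a likelihood-ratio-ordered benefit. We first compute the guaranteed local efficiency of threshold summaries. We then bound that of all asymptotically linear summaries of a given dimension, with sharp constants both when the dimension is small relative to the range of outcomes and when it is large. Last, we remove every restriction on the analysis and obtain the exact limiting maximin power. To our knowledge, the bounds for dimension two and higher, the testing constant and the optimality of the test are new. The one-dimensional case is the result of \citet{abelson1963}, adapted to our model. We evaluate the formulas at the event rates of the two trials analysed by \citet{martinussen2026}. All proofs are in the Supplementary Material.

\section{Quantifying the information in a QoL--survival summary}

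\subsection{Preliminaries}

Let $T$ be the time of death, $t$ the landmark time, $Y$ the marker, defined when $T>t$, and $A$ the treatment. The following assumptions hold throughout. Treatment is randomized with probability $1/2$. The censoring time $C$ is independent of $(A,T,Y)$, and $K=P(C>t)>0$. There are no baseline covariates. Writing $P_a$ for the outcome law in arm $a$ and $P=(P_0+P_1)/2$ for the pooled law, $S=P(T>t)$ lies in $(0,1)$ and the law of $Y$ given $T>t$ is continuous.

Put $R=I(T\wedge C>t)$. We observe $n$ independent copies of $(A,O)$, where
$$
O=\{T\wedge C\wedge t,\ I(T\le C\wedge t),\ R,\ RY\}.
$$
We call the first three components the follow-up data, and write $\sigma=2A-1$. The estimands of \citet{martinussen2026} are $S_a=P_a(T>t)$ and $\eta_a(y)=P_a(T>t,Y>y)$. Let $\bar\eta=(\eta_0+\eta_1)/2$. Define the rank $U=\bar\eta(Y)$ if $T>t$, and $U=1$ otherwise. Small values of $U$ are good, and $P(U\le u)=u$ for $u\le S$.

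\subsection{Ordered benefit}

We consider effects of the form
\begin{equation}\label{eq:model}
\frac{dP_a}{dP}=1+(2a-1)\,m(U),\qquad a=0,1,
\end{equation}
where $m$ is non-increasing, $E\{m(U)\}=0$ and $|m|\le1$. Thus the likelihood ratio of treatment to control is a non-decreasing function of the state at time $t$, with death as the lowest state. A gain in survival alone is included.

For $0\le r<S$, let $\mathcal M_r$ be the set of bounded, non-zero, non-increasing, mean-zero functions $m$ that are constant on $(0,r]$. The parameter $r$ says that the effect makes no distinctions within the best fraction $r$ of patients, as when the scale has a ceiling. The choice $r=0$ imposes no restriction.

Write $\tilde m=E\{m(U)\mid O\}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to square-integrable functions of $O$. Under \eqref{eq:model} the law of $O$ does not depend on $m$, and $E(\sigma\mid O)=\tilde m$. Hence $\|\tilde m\|^2$ is the Fisher information per patient in the direction $m$.

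The simplest effects are the steps $h_u=I(U\le u)/u-1$, $0<u\le S$. Put
$$
\xi=\tilde h_S,\qquad J_u=R\{I(U\le u)/u-1/S\},\qquad c(u)=\|\xi\|^2+K(1/u-1/S),
$$
and, for $r>0$,
\begin{equation}\label{eq:ell}
x(u)=\log\{c(u)/c(S)\},\qquad \ell=x(r).
\end{equation}
Without censoring, $c(u)=(1-u)/u$ and $\ell=\operatorname{logit}S-\operatorname{logit}r$.

\begin{lem}\label{lem:ou}
We have $\tilde h_u=\xi+J_u$, and $J_u$ is orthogonal to all functions of the follow-up data. The vectors $X_{x(u)}=\tilde h_u/\sqrt{c(u)}$ satisfy
$$
\langle X_x,X_{x'}\rangle=\rho(x,x'):=e^{-|x-x'|/2}.
$$
For $r>0$, the functions $\tilde m$ with $m\in\mathcal M_r$ are exactly the vectors $X_\nu=\int X_x\,\nu(dx)$, where $\nu$ is a finite non-zero positive measure on $[0,\ell]$.
\end{lem}

This is the familiar Ornstein--Uhlenbeck form of a standardized empirical process \citep{anderson1952}. Mortality, censoring and the ceiling enter only through the length $\ell$.

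\subsection{Efficiency of a summary}

A \emph{$k$-dimensional summary} is a vector of statistics which, when $P_0=P_1=P$, have expansions
$$
n^{-1/2}\sum_{i=1}^n\sigma_if_j(O_i)+o_p(1),\qquad j=1,\dots,k.
$$
Scaled differences between asymptotically linear estimators in the two arms are of this form. Let $F$ be the span of $f_1,\dots,f_k$, and $\Pi_F$ the projection onto it.

Under the effect $m/\sqrt n$, Le Cam's third lemma shows that the summary is asymptotically normal with non-centrality $\|\Pi_F\tilde m\|^2$. The Neyman--Pearson statistic for this effect has non-centrality $\|\tilde m\|^2$. The ratio is the fraction of the sample that the summary effectively uses. We define the guaranteed efficiency of a summary, and its maximin value, by
$$
e(F)=\inf_{m\in\mathcal M_r}\frac{\|\Pi_F\tilde m\|^2}{\|\tilde m\|^2},\qquad
e_k=\sup_{\dim F\le k}e(F).
$$
The supremum allows the summary to be tailored to the pooled law.

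One might prefer to require only that $S_1\ge S_0$ and $\eta_1(y)\ge\eta_0(y)$ for all $y$. An example in the Supplementary Material shows that every finite-dimensional summary then has guaranteed efficiency zero. This is why we use the stronger ordering \eqref{eq:model}.

\section{Low-dimensional summaries}

We begin with survival together with $k-1$ thresholds, estimated efficiently as in \citet{martinussen2026}. The simplex is the case $k=2$. Survival has position $x_1=0$, and a threshold $y$ has position $x\{\bar\eta(y)\}$.

\begin{thm}\label{thm:threshold}
Let $r>0$, and let $F$ correspond to survival and thresholds at positions $0=x_1<\dots<x_k\le\ell$. Then
\begin{equation}\label{eq:threshold}
e(F)\le\min\left\{e^{-(\ell-x_k)},\ \min_{j<k}\frac{2}{1+e^{(x_{j+1}-x_j)/2}}\right\},
\end{equation}
with equality if $K=1$. The maximum of the right-hand side over the thresholds is $1/w_k$, where $w_k>1$ solves
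$$
w_k(2w_k-1)^{2(k-1)}=e^{\ell}.
$$
Thresholds beyond $\ell$ cannot give an efficiency above $1/w_k$.
\end{thm}

For the simplex, $1/w_2\sim(4e^{-\ell})^{1/3}$ as $\ell\to\infty$. The next theorem shows how far this can be improved by choosing other estimands.

\begin{thm}\label{thm:width}
Let $r>0$. For every $k\ge1$,
\begin{equation}\label{eq:width}
\frac{1}{3+\ell/(4k)}\ \le\ e_k\ \le\ \frac{4}{\ell+4}\sum_{j=0}^{k-1}\frac{1}{1+\{2\pi j/(\ell+4)\}^2}\ \le\ \frac{4k}{\ell+4},
\end{equation}
and $e_1=4/(\ell+4)$. For fixed $\ell$,
\begin{equation}\label{eq:largek}
\lim_{k\to\infty}k(1-e_k)=\ell/\pi^2.
\end{equation}
\end{thm}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] By \eqref{eq:width}, $e_k\sim4k/\ell$ whenever $\ell/k\to\infty$. Guaranteeing efficiency $\epsilon$ requires at least $\epsilon(\ell+4)/4$ coordinates. If $r=0$, then $e_k=0$ for every $k$. In this sense the difficulty with one-dimensional summaries persists in every fixed dimension.

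\item[(ii)] The lower bound in \eqref{eq:width} is attained constructively. Cut $[0,\ell]$ into $k$ equal blocks and use the Abelson--Tukey score of each block. Without censoring, these are $k$ expected utilities, each non-decreasing in QoL with death lowest. Only non-negative combinations of them are needed. For $k=1$ and $K=1$ the optimal utility is
$$
-\sqrt{\frac{S}{1-S}}\ \ \text{if dead},\qquad
\frac{1-2U}{2\sqrt{U(1-U)}}\ \ \text{if } r<U\le S,\qquad
\sqrt{\frac{1-r}{r}}\ \ \text{if } U\le r.
$$

\item[(iii)] We have $e_1>1/w_2$ exactly when $\log(1+\ell/4)+2\log(1+\ell/2)<\ell$. This holds at $\ell=5/4$, and hence for all larger $\ell$ by concavity. From that point on, one well-chosen number has a higher guaranteed efficiency than the simplex with any threshold.

\item[(iv)] With many coordinates and no censoring, thresholds are nearly as good as anything else. Indeed $k(1-1/w_k)\to\ell/4$, so by \eqref{eq:largek} the best summary saves exactly a factor $\pi^2/4$ in dimension.
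\end{itemize}

\section{Optimal testing and large sample results}

The efficiency $e_k$ measures what a summary contains, and does not charge for choosing the right combination of its coordinates. We now allow any use of the data and ask for the power that a single test can guarantee. Let $r=r_n\to0$, where $r_n=0$ is allowed, and put
$$
\ell_n=\log\min(n,1/r_n).
$$
When $r_n\ge1/n$, this differs from \eqref{eq:ell} by a bounded amount. The answer involves the function
\begin{equation}\label{eq:Psi}
\Psi(b)=\int_0^b\frac{e^z-1}{z}\,dz=\sum_{i\ge1}\frac{b^i}{i\cdot i!},\qquad
\kappa=2\min_{b>0}\frac{\sqrt{\Psi(b)}}{b}\approx1.8898 .
\end{equation}
The ratio $\Psi(b)/b^2$ is strictly convex. Its minimizer $b_*\approx2.493$ solves $e^b-1=2\Psi(b)$. We write $\theta=\sqrt{b_*}$.

Rank the $N$ observed survivors from best to worst QoL. Let $W_j$ be the number of treated patients minus the number of controls among the best $j$. With $j_*=\lceil ne^{-\ell_n}/\ell_n\rceil$, define
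\begin{equation}\label{eq:stat}
\mathcal T_n=\sum_{j=j_*}^N\frac1j\left\{\exp\left(\frac{\theta W_j}{\sqrt j}-\frac{\theta^2}{2}\right)-1\right\}.
\end{equation}
If $P_0=P_1$, then given $N$ the sequence $W_j$ is a simple random walk. Let $\varphi_n^*$ reject when $\mathcal T_n$ exceeds the $1-\alpha$ quantile of its resulting conditional law. This test has level $\alpha$ for every $n$ and uses neither the pooled law nor the censoring law. Write $E_m$ for expectation under \eqref{eq:model}, $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{thm:test}
Fix the pooled law, the censoring law, $\alpha\in(0,1)$ and $\lambda>0$. Let $r_n\to0$ and
$$
\mathcal A_n=\left\{m\in\mathcal M_{r_n}:\ |m|\le1,\ n\|\tilde m\|^2\ge\lambda\sqrt{\ell_n}\right\}.
$$
Every sequence of tests with $E_0\varphi_n\le\alpha$, even one that uses the two fixed laws, satisfies
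\begin{equation}\label{eq:power}
\limsup_{n\to\infty}\ \inf_{m\in\mathcal A_n}E_m\varphi_n\le\Phi(\kappa\lambda-z_\alpha).
\end{equation}
For $\varphi_n^*$ the infimum converges to $\Phi(\kappa\lambda-z_\alpha)$. Any other level-$\alpha$ sequence with this property satisfies $E_0|\varphi_n-\varphi_n^*|\to0$.
\end{thm}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] To guarantee power $1-\beta>\alpha$, the total information must be asymptotically $(z_\alpha+z_\beta)\sqrt{\ell_n}/\kappa$. For comparison, at fixed $\ell$ the best scalar summary needs $(z_\alpha+z_\beta)^2(1+\ell/4)$, and the simplex needs an amount at least of order $e^{\ell/3}$. The test $\varphi_n^*$ does not depend on $\lambda$, and the constant $\kappa$ does not depend on mortality or censoring.

\item[(ii)] The ratio $W_j/\sqrt j$ is a standardized contrast between $\eta_1(y)$ and $\eta_0(y)$ at the $j$th best observed score. Thus the curve of contrasts proposed by \citet{martinussen2026} contains what is needed, provided that it is aggregated as in \eqref{eq:stat}.

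\item[(iii)] The statistic is an exponential average of the kind introduced by \citet{andrews1994}, and the lower bound uses a sparse prior in the manner of \citet{ingster2003}. The least favourable effects consist of about $\lambda\sqrt{\ell_n}/b_*$ separated steps, each carrying information $b_*$. What makes the two bounds meet is Lemma~\ref{lem:key}, which shows that no other monotone shape is harder for this statistic to detect.

\item[(iv)] Covariates independent of everything else change neither the upper bounds in Theorems~\ref{thm:threshold} and~\ref{thm:width} nor \eqref{eq:power}. No method of covariate adjustment can therefore beat these bounds uniformly over the model of \citet{martinussen2026}.
\end{itemize}

\section{Numerical illustration}

Table~\ref{tab:apps} evaluates Theorems~\ref{thm:threshold} and~\ref{thm:width} at pooled rates taken from \citet{martinussen2026}. In the Southwest Oncology Group trial, $S=217/487$ and $\bar\eta(50)\approx0.275$. In the FLOW trial, $S\approx0.886$ and $\bar\eta(45)\approx0.366$. The entries treat each study as balanced and uncensored, with a continuous marker and no covariates. They are values of the formulas, not a reanalysis of the data.

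\begin{table}[ht]
\centering
\caption{\label{tab:apps}Guaranteed efficiency against ordered benefit. The last column is the upper bound in \eqref{eq:width} for any two-dimensional summary.}
\medskip
\begin{tabular}{lcccccc}
\toprule
 & & & \multicolumn{2}{c}{Simplex} & Best & Bound\\
Trial & $r$ & $\ell$ & Reported threshold & Best threshold & scalar & on $e_2$\\
\midrule
Oncology & 0.05 & 2.73 & 0.14 & 0.52 & 0.59 & 0.91\\
         & 0.01 & 4.38 & 0.03 & 0.33 & 0.48 & 0.78\\
FLOW     & 0.05 & 4.99 & 0.09 & 0.27 & 0.44 & 0.74\\
         & 0.01 & 6.64 & 0.02 & 0.16 & 0.38 & 0.65\\
\bottomrule
\end{tabular}
\end{table}

In all four rows the worst case for the reported threshold is a benefit concentrated among the best outcomes. Moving the threshold recovers part of the loss, and the best scalar summary recovers more. At the FLOW rates with $r=0.01$, every two-dimensional summary discards at least a third of the information about some ordered benefit.

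\section{Concluding remarks}

A threshold is often chosen for its clinical meaning, and two coordinates can reveal opposite effects on survival and QoL that one coordinate would hide. Our results do not dispute either reason for using the simplex. They give its cost when the purpose is to detect an ordered benefit of unknown shape, and they show how much of that cost can be avoided.

Three limitations remain. For a given $k\ge2$ we bound $e_k$ but do not determine it exactly. Theorem~\ref{thm:test} is a limit in $\ell_n\le\log n$, so it should not be used as a sample size formula, whereas \eqref{eq:threshold} and \eqref{eq:width} hold for every $\ell$. Finally, prognostic covariates change the kernel in Lemma~\ref{lem:ou}, and the maximin efficiencies for a given prognostic model are not derived here.

\clearpage

\section*{Supplementary Material}
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}

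\noindent{\it Example showing that benefit at every threshold is too weak a restriction.}

Let $\phi\ge0$ be smooth, non-zero and compactly supported in $(r,S)$. Put $\delta_j(u)=\phi(u)(1-\cos ju)/j$, and let $m_j=\delta_j'$ on $(0,S]$ and $m_j(1)=0$. Use a small multiple of $m_j$ in \eqref{eq:model}. Then $S_1=S_0$, and $\eta_1(y)-\eta_0(y)$ is a positive multiple of $\delta_j\{\bar\eta(y)\}\ge0$. However,
$$
\tilde m_j=R\phi(U)\sin(jU)+O(1/j)
$$
converges weakly to zero while its norm has a positive limit. Hence $\|\Pi_F\tilde m_j\|/\|\tilde m_j\|\to0$ for every finite-dimensional $F$. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:ou}}

If $R=0$, the patient was either seen to die or censored at some $s\le t$. The conditional mean of $I(U\le u)$ is then $0$ or $u/P(T>s)$, so $\tilde h_u$ does not depend on $u$. If $R=1$, then $U$ is observed. This gives $\tilde h_u=\xi+J_u$. Also $\|\xi\|>0$, because $\xi=1/S-1$ when $R=1$.

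We have $P(R=1)=KS$, and given $R=1$ the rank $U$ is uniform on $(0,S)$. Thus $J_u$ has conditional mean zero given the follow-up data, and
$$
\langle J_u,J_v\rangle=K\{1/(u\vee v)-1/S\}.
$$
Therefore $\langle\tilde h_u,\tilde h_v\rangle=c(u\vee v)=c(u)\wedge c(v)$, which gives the kernel $\rho$.

Finally, every $m\in\mathcal M_r$ equals $m(1)+\int I(U\le v)\,\nu_0(dv)$ almost surely, for a finite positive measure $\nu_0$ on $[r,S]$. Since $m$ has mean zero, $m=\int vh_v\,\nu_0(dv)$. Conversely, every such integral with $\nu_0\ne0$ belongs to $\mathcal M_r$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:threshold}}

Without covariates, Theorem~3.1 of \citet{martinussen2026} gives the arm-specific influence function $u(\zeta+J_u/K)$ for the threshold with $\bar\eta(y)=u$. Here $\zeta$ is a function of the follow-up data that does not depend on $u$, and $\zeta=\xi$ if $K=1$. Survival is the case $u=S$, for which $J_u=0$.

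Hence $F$ is the orthogonal sum of $\mathbb R\zeta$ and the span of the selected $J_u$. Replacing $\zeta$ by $\xi$ gives $F'=\operatorname{span}(X_{x_1},\dots,X_{x_k})$. Each $X_\nu$ is a multiple of $\xi$ plus a vector in the closed span of all the $J_u$. It follows that $\|\Pi_FX_\nu\|\le\|\Pi_{F'}X_\nu\|$, with equality if $K=1$.

It remains to compute $e(F')$. Let $\rho^\perp(x,x')$ be the inner product of the residuals of $X_x$ and $X_{x'}$ after projection onto $F'$. Since $\rho$ is the covariance of $e^{-x/2}B(e^x)$ for a Brownian motion $B$, the kernel $\rho^\perp$ vanishes for points in different gaps between the $x_j$. For $x_j\le x\le x'\le x_{j+1}$, the Brownian bridge covariance gives
\begin{equation}\label{eq:bridge}
\frac{\rho^\perp(x,x')}{\rho(x,x')}=\frac{\{1-e^{-(x-x_j)}\}\{1-e^{-(x_{j+1}-x')}\}}{1-e^{-(x_{j+1}-x_j)}}.
\end{equation}
The function $1-e^{-z}$ is increasing and log-concave. So \eqref{eq:bridge} is largest when $x=x'$ is the midpoint of the gap, where it equals $1-2/\{1+e^{(x_{j+1}-x_j)/2}\}$. For $x_k\le x\le x'\le\ell$ the ratio is $1-e^{-(x-x_k)}$, which is largest at $x=x'=\ell$.

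Let $e^*$ be the right-hand side of \eqref{eq:threshold}. We have shown that $\rho^\perp\le(1-e^*)\rho$ pointwise, with equality at a diagonal point. Integrating against $\nu\otimes\nu$ gives $e(F')\ge e^*$, and a point mass gives equality.

Now $e^*\ge1/w$ if and only if every gap is at most $2\log(2w-1)$ and $\ell-x_k\le\log w$. This is feasible exactly when $\ell\le2(k-1)\log(2w-1)+\log w$, which gives $w_k$. Finally, for $x>\ell$ the vector $X_x$ is a multiple of $X_\ell$ plus a vector orthogonal to all $X_{x'}$ with $x'\le\ell$. Replacing thresholds beyond $\ell$ by one at $\ell$ therefore cannot decrease $e(F')$. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:width}}

\emph{Upper bound in \eqref{eq:width}.} We use the averaging device of \citet{ismagilov1968}. Let $\tau$ be a finite measure on $[0,\ell]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $\rho$ on $L_2(\tau)$; the non-zero ones are also those of the operator $\int X_x\otimes X_x\,\tau(dx)$. By Ky Fan's inequality, for $\dim F\le k$,
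\begin{equation}\label{eq:kyfan}
e(F)\,\tau[0,\ell]\le\int\|\Pi_FX_x\|^2\,\tau(dx)\le\lambda_1+\dots+\lambda_k .
\end{equation}
Take $\tau=\frac14dx+\frac12\delta_0+\frac12\delta_\ell$, which has mass $1+\ell/4$. Direct integration gives
\begin{equation}\label{eq:equil}
\int\rho(x,x')\,\tau(dx')=1,\qquad 0\le x\le\ell .
\end{equation}
So every eigenvalue is at most one, and a positive eigenvalue can be written as $1/(1+4\omega^2)$ with $\omega\ge0$. Differentiating the eigenvalue equation gives
$$
f''=-\omega^2f,\qquad f'(0)=-2\omega^2f(0),\qquad f'(\ell)=2\omega^2f(\ell).
$$
Thus $f$ is proportional to $\cos(\omega x+\arctan2\omega)$, and $\omega\ell+2\arctan2\omega=j\pi$ for an integer $j\ge0$. Each $j$ yields at most one eigenvalue, which is simple and has $\omega\ge j\pi/(\ell+4)$. Substitution in \eqref{eq:kyfan} gives the bound.

\medskip
\emph{Lower bound in \eqref{eq:width}.} Partition $[0,\ell]$ into intervals $B_1,\dots,B_k$ of length $h=\ell/k$, and put $\gamma=e^{-h/2}$. Let $\tau_j$ be the analogue of $\tau$ on the closure of $B_j$, and let $f_j=X_{\tau_j}$. From \eqref{eq:equil},
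$$
\langle f_j,X_x\rangle=e^{-\operatorname{dist}(x,B_j)/2},\qquad
\|f_j\|^2=1+h/4,\qquad
\langle f_i,f_j\rangle=\gamma^{|i-j|-1}\quad(i\ne j).
$$
Given $\nu$, put $q_j=\nu(B_j)$, $f=\sum_jq_jf_j$ and $s_d=\sum_jq_jq_{j+d}$, so that $0\le s_d\le s_0$.

For $x'\in B_j$ we have $\langle f_j,X_x\rangle\ge\rho(x,x')$. For $x\in B_i$ we have $\langle f_j,X_x\rangle\ge\gamma^{|i-j|}$. These two inequalities give
$$
\langle f,X_\nu\rangle\ge\|X_\nu\|^2,\qquad
\langle f,X_\nu\rangle\ge s_0+2\sum_{d\ge1}\gamma^ds_d .
$$
Writing $\gamma^{d-1}=\gamma^d+(1-\gamma)\gamma^{d-1}$ and using $s_d\le s_0$,
$$
\|f\|^2=(1+h/4)s_0+2\sum_{d\ge1}\gamma^{d-1}s_d
\le(3+h/4)s_0+2\sum_{d\ge1}\gamma^ds_d\le(3+h/4)\langle f,X_\nu\rangle .
$$
For $F=\operatorname{span}(f_1,\dots,f_k)$ we conclude that
$$
\|\Pi_FX_\nu\|^2\ge\frac{\langle f,X_\nu\rangle^2}{\|f\|^2}\ge\frac{\|X_\nu\|^2}{3+h/4}.
$$
When $k=1$ there are no cross terms, and $3$ can be replaced by $1$. This proves $e_1=4/(\ell+4)$. The utility in Remark~(ii) following the theorem is $X_\tau$ up to an additive constant.

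\medskip
\emph{The limit \eqref{eq:largek}.} First take $\tau$ to be Lebesgue measure in \eqref{eq:kyfan}, so that the eigenvalues sum to $\ell$. As an operator, $\rho$ dominates the residual kernel obtained by projecting out $X_0$ and $X_\ell$. By \eqref{eq:bridge}, that kernel is the Dirichlet Green function of $1/4-d^2/dx^2$ on $[0,\ell]$. Hence $\lambda_j\ge\{1/4+(j\pi/\ell)^2\}^{-1}$, and
$$
1-e_k\ge\frac1\ell\sum_{j>k}\frac1{1/4+(j\pi/\ell)^2}\sim\frac{\ell}{\pi^2k}.
$$

For the converse, put $\psi_x(s)=e^{-(x-s)/2}I(s\le x)$. The map $X_x\mapsto(e^{-x/2},\psi_x)$ extends to an isometry from the closed span of the $X_x$, $0\le x\le\ell$, onto $\mathbb R\oplus L_2[0,\ell]$. Fix $D>\ell$. Let $F$ be the sum of $\mathbb R$ and the restrictions to $[0,\ell]$ of the $D$-periodic trigonometric polynomials of degree at most $d$. Its dimension is $2d+2$.

Let $\chi$ be the $D$-periodic function equal to $s/D$ on $(0,D]$. The function $\psi_x(s)-\chi(s-x)$ is bounded and Lipschitz on $[0,\ell]$, uniformly in $x$. It has a periodic extension with the same properties, and is therefore approximated to $O(1/d)$ in $L_2$ by such a polynomial. Over one period, the Fourier tails of $\chi(\cdot-x)$ and $\chi(\cdot-x')$ have inner product
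$$
V_d(x-x')=\frac{D}{2\pi^2}\sum_{j>d}\frac{\cos\{2\pi j(x-x')/D\}}{j^2}.
$$
Always $V_d\le D/(2\pi^2d)$. For fixed $\delta>0$, summation by parts gives $V_d(z)=O(d^{-2})$ uniformly on $\delta\le|z|\le\ell$. Since $\rho\ge e^{-\ell/2}$, it follows that
$$
V_d(x-x')\le\left\{\frac{De^{\delta/2}}{2\pi^2d}+O(d^{-2})\right\}\rho(x,x').
$$
Also $\nu[0,\ell]\le e^{\ell/4}\|X_\nu\|$. Thus, uniformly in $\nu$,
$$
\|X_\nu-\Pi_FX_\nu\|^2\le\{1+o(1)\}\frac{De^{\delta/2}}{2\pi^2d}\,\|X_\nu\|^2 .
$$
Take $d=\lfloor k/2\rfloor-1$, let $k\to\infty$, and then let $D\downarrow\ell$ and $\delta\downarrow0$. \hfill$\square$

\bigskip
\noindent{\it An inequality for monotone effects.}

Let $\Psi_d$ be the sum of the first $d$ terms of the series \eqref{eq:Psi}, and put $\gamma_d=\inf_{b>0}\Psi_d(b)/b^2$. For $d\ge3$ we have $\Psi_d(b)/b^2\ge1/b+b/18$, so the minimizers stay in a compact subset of $(0,\infty)$. Hence $\gamma_d\to\Psi(b_*)/b_*^2=\kappa^2/4$.

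\begin{lem}\label{lem:key}
Let $v_1\ge v_2\ge\dots\ge0$ have finitely many non-zero terms, and put $g(x)=e^{-x/2}\int_0^{e^x}v_{\lceil s\rceil}\,ds$. Then
$$
\int_{\mathbb R}\sum_{i=1}^d\frac{\{\theta g(x)\}^i}{i!}\,dx\ \ge\ 4\gamma_d\,\theta^2\sum_jv_j^2 .
$$
\end{lem}

\noindent{\it Proof.} Assume $v_1>0$, and let $\nu$ put mass $\sqrt j\,(v_j-v_{j+1})$ at $\log j$. Then $g(x)=\int\rho(x,x')\,\nu(dx')$ and $\int g\,d\nu=\sum_jv_j^2$. The triangle inequality gives $g(x)\ge g(x')\rho(x,x')$ for all $x,x'$. Therefore, for $i\ge1$,
$$
\int g^i\,dx=\iint\rho(x,x')g(x)^{i-1}\,dx\,\nu(dx')
\ge\int g(x')^{i-1}\int\rho(x,x')^i\,dx\,\nu(dx')=\frac4i\int g^{i-1}\,d\nu .
$$
Multiplying by $\theta^i/i!$ and summing gives the lower bound
$$
4\int\frac{\Psi_d(\theta g)}{g}\,d\nu\ge4\gamma_d\,\theta^2\int g\,d\nu .
$$
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:test}}

In this proof we write $\ell$ for $\ell_n$. Note that $\ell\to\infty$ and $ne^{-\ell}\ge1$. Constants may depend on the fixed quantities in the theorem. We repeatedly use
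\begin{equation}\label{eq:intcov}
\int_{\mathbb R}\{\exp(b_*e^{-|x|/2})-1\}\,dx=4\Psi(b_*).
\end{equation}

\medskip
\emph{Step 1: a prior on the alternatives.} Put $B=\log^2\ell$. Place as many consecutive cells of length $B+10\log\ell$ as possible in $[10\log\ell,\ \ell-10\log\ell]$. Their number $H$ satisfies $HB\sim\ell$. Call the first part of a cell, of length $B$, its block, and let $y_h$ be the right end of cell $h$.

Select each block independently with probability
$$
p=\lambda(1+\ell^{-1/8})\sqrt\ell/(b_*H),
$$
and choose a uniform point $x$ in each selected block. Let $m$ be the sum over these points of
$$
m_x=\theta\sqrt{u/(nK)}\;h_u,\qquad u=e^{-x}.
$$
For large $n$ we have $r_n\le u\le\ell^{-10}<S$ and $nu\ge\ell^{10}$. So $m\in\mathcal M_{r_n}$ unless no block is selected, and $\sup|m|=O(\ell^{-4})$.

By Lemma~\ref{lem:ou}, $n\|\tilde m_x\|^2=b_*uc(u)/K=b_*\{1+O(\ell^{-10})\}$, and the cross terms are non-negative. The number of selected blocks has mean $\lambda(\ell^{1/2}+\ell^{3/8})/b_*$ and standard deviation $O(\ell^{1/4})$. Hence the prior probability of $\mathcal A_n$ tends to one.

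For $x$ in block $h$, define
$$
w_x=\theta(nKe^{-x})^{-1/2}\,R\,I(e^{-y_h}<U\le e^{-x}).
$$
Functions belonging to different blocks have disjoint supports. From $\tilde h_u=\xi-R/S+RI(U\le u)/u$ we obtain
$$
n\|\tilde m_x-w_x\|^2=O\{e^{-x}+e^{-(y_h-x)}\}=O(\ell^{-10}).
$$
If $w$ is the sum of the selected $w_x$, then $n\|\tilde m-w\|^2=O(\ell^{-8})$. Consider the auxiliary law under which $O$ has its usual distribution and $E(\sigma\mid O)=w$. Both $|\tilde m|$ and $|w|$ are at most $1/2$. The squared Hellinger distance between the two laws of the sample is therefore $O(\ell^{-8})$, uniformly over the prior. So we may compute average power under the auxiliary laws.

\medskip
\emph{Step 2: the bound on power.} The likelihood ratio of the auxiliary mixture to the null law is
$$
\Lambda=\prod_{h=1}^H\{1+p(\Lambda_h-1)\},\qquad
\Lambda_h=\frac1B\int_{\text{block }h}\ \prod_{i=1}^n\{1+\sigma_iw_x(O_i)\}\,dx .
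$$
Under the null and given $O_1,\dots,O_n$, the $\Lambda_h$ are independent with mean one.

Let $N(u)=\sum_iR_iI(U_i\le u)$. The process $N(u)/u$ is a martingale as $u$ decreases. By Doob's inequality, with probability $1-O(\ell^{-4})$,
$$
|N(u)/(nKu)-1|\le\ell^{-3}\qquad\text{for all } e^{-\ell}\ell^{10}\le u\le S.
$$
Condition on outcomes for which this holds. For $x,x'$ in the same block,
$$
\sum_iw_x(O_i)w_{x'}(O_i)=b_*\rho(x,x')+O(\ell^{-3}),\qquad \sup w_x^2=O(\ell^{-10}).
$$
Thus $\prod_i\{1+w_x(O_i)w_{x'}(O_i)\}=\exp\{b_*\rho(x,x')\}+O(\ell^{-3})$. Averaging over $x,x'$ and using \eqref{eq:intcov} gives
$$
\operatorname{var}(\Lambda_h)=\{4\Psi(b_*)+o(1)\}/B ,
$$
uniformly in $h$. By Jensen's inequality, $E\Lambda_h^4\le\sup_x\prod_i\{1+7w_x(O_i)^2\}=O(1)$. Consequently
$$
\sum_hp^2\operatorname{var}(\Lambda_h)\to\frac{4\lambda^2\Psi(b_*)}{b_*^2}=\kappa^2\lambda^2,\qquad
\sum_hp^4E(\Lambda_h-1)^4=O(B^3/\ell)\to0 .
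$$
Lyapunov's theorem and a second-order expansion of the logarithm now show that, under the null, $\log\Lambda$ converges in law to $N(-s^2/2,s^2)$ with $s=\kappa\lambda$.

Let $c_\alpha=\exp(sz_\alpha-s^2/2)$ and $\varphi^\circ=I(\Lambda>c_\alpha)$. Then $E_0\varphi^\circ\to\alpha$, and
$$
E_0(\Lambda\varphi^\circ)=1-E_0\{\Lambda I(\Lambda\le c_\alpha)\}\to\Phi(s-z_\alpha).
$$
Since $(\varphi^\circ-\varphi_n)(\Lambda-c_\alpha)\ge0$, every level-$\alpha$ test satisfies
\begin{equation}\label{eq:np}
\inf_{m\in\mathcal A_n}E_m\varphi_n\le E_0(\Lambda\varphi_n)+o(1)
\le\Phi(s-z_\alpha)-E_0\{|\varphi^\circ-\varphi_n|\,|\Lambda-c_\alpha|\}+o(1).
\end{equation}
This proves \eqref{eq:power}. The limit law of $\Lambda$ is continuous, so \eqref{eq:np} also shows that $E_0|\varphi_n-\varphi^\circ|\to0$ for every sequence attaining the bound. The uniqueness claim follows once $\varphi_n^*$ is shown to attain it.

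\medskip
\emph{Step 3: the null law of $\mathcal T_n$.} With probability tending to one, $nKS/2\le N\le n$. All estimates below are uniform over such $N$. Put
$$
j_0=\lceil ne^{-\ell}\ell^{10}\rceil,\qquad j_1=\lfloor n\ell^{-10}\rfloor,\qquad \mathcal D=[\log j_0,\log j_1).
$$
The length of $\mathcal D$ is asymptotic to $\ell$. The weights $1/j$ in \eqref{eq:stat} sum to $O(\ell)$, and those with $j\notin[j_0,j_1)$ sum to $O(\log\ell)$. The latter terms therefore always contribute at least $-O(\log\ell)$. Under the null they contribute $O_p(\log\ell)$, because $E_0\exp(\theta W_j/\sqrt j-\theta^2/2)\le1$.

By \citet{strassen1967}, a simple random walk $W_j^0$ and a Brownian motion $\mathbb B$ can be constructed together so that $W^0_{\lfloor s\rfloor}-\mathbb B(s)=O(s^{0.26})$ almost surely as $s\to\infty$. Let $Z(x)=e^{-x/2}\mathbb B(e^x)$, a stationary Ornstein--Uhlenbeck process with covariance $\rho$. Since $j_0\ge\ell^{10}$,
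\begin{equation}\label{eq:strong}
W_j^0/\sqrt j=Z(x)+O_p(\ell^{-2}),\qquad j=\lfloor e^x\rfloor,
\end{equation}
uniformly in $x\in\mathcal D$. Put $\mathcal Y(x)=\exp\{\theta Z(x)-\theta^2/2\}$. Under the null, \eqref{eq:strong} gives
$$
\mathcal T_n=\int_{\mathcal D}(\mathcal Y-1)\,dx+o_p(\sqrt\ell).
$$

The process $\mathcal Y$ has mean one and covariance $\exp\{b_*\rho(x,x')\}-1$. Integrals of a centred square-integrable function of a stationary, reversible, ergodic Markov process are asymptotically normal when the autocovariance is integrable \citep{kipnis1986}. With \eqref{eq:intcov}, this gives
\begin{equation}\label{eq:clt}
\ell^{-1/2}\int_{\mathcal D}(\mathcal Y-1)\,dx\ \longrightarrow\ N\{0,4\Psi(b_*)\}
\end{equation}
in law. The critical value of $\varphi_n^*$ is thus $\{2z_\alpha\sqrt{\Psi(b_*)}+o(1)\}\sqrt\ell$.

\medskip
\emph{Step 4: large effects.} Take any sequence $m=m_n\in\mathcal A_n$. Given $O_1,\dots,O_n$, the treatment signs of the ranked survivors are independent, with means $\mu_1\ge\dots\ge\mu_N$ equal to the values of $m$ at their ranks $U$. Put $G_j=j^{-1/2}\sum_{i\le j}\mu_i$. Let $\mathcal B$ be the event that $G_j>4\log\ell$ for some $j\in[2j_*,N]$.

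Suppose that $\mathcal B$ occurs at index $j$. Running averages of the $\mu_i$ do not increase, so $G_{j'}\ge2\sqrt2\log\ell$ for $j/2\le j'\le j$. By Kolmogorov's inequality, with conditional probability at least $1-2/\log^2\ell$, all these $j'$ satisfy
$$
W_{j'}/\sqrt{j'}\ge(2\sqrt2-1)\log\ell .
$$
Their weights $1/j'$ sum to at least $1/2$, and $\theta(2\sqrt2-1)>2$. Hence $\mathcal T_n\ge\frac12e^{-b_*/2}\ell^2-O(\ell)$. On $\mathcal B$, the conditional power therefore tends to one uniformly.

Let $M=\int_0^Sm(u)\,du$. Monotonicity and centring give $M\ge0$ and $m\ge-M/(1-S)$. The sum $\sum_{j\le N}\mu_j$ has mean $nKM$ and variance at most $n$. If $\sqrt nM>\log^2\ell$, then $\mathcal B$ occurs at $j=N$ with probability tending to one. Passing to subsequences, we may therefore assume that $\sqrt nM\le\log^2\ell$. Then
\begin{equation}\label{eq:neg}
\mu_j\ge-O(n^{-1/2}\log^2\ell).
\end{equation}

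\medskip
\emph{Step 5: the remaining effects.} Since $\tilde m=M\xi+R\{m(U)-M/S\}$,
$$
nK\int_0^Sm^2\,du=n\|\tilde m\|^2+O(nM^2)\ge\lambda\sqrt\ell-O(\log^4\ell).
$$
The left-hand side is the mean of $\sum_j\mu_j^2$, which is a sum of $n$ independent variables in $[0,1]$. Put $v_j=\max(\mu_j,0)$ for $j\le N$, and $v_j=0$ otherwise. By Chebyshev's inequality and \eqref{eq:neg}, with probability tending to one,
\begin{equation}\label{eq:energy}
\sum_jv_j^2\ge\{\lambda-o(1)\}\sqrt\ell .
\end{equation}

If $j_*\ge2$, then $nr_n>\ell$ and $2j_*\le4nr_n/\ell$. The number of observed survivors with $U\le r_n$ is binomial with mean $nKr_n$. With probability tending to one it exceeds $2j_*$, and then $\mu_1=\dots=\mu_{2j_*}$.

From now on, condition on outcomes with these properties for which $\mathcal B$ does not occur. We have $\mu_j\le G_j/\sqrt j$, and $\mu_1\le1$ covers the case $j=j_*=1$. Hence
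$$
v_j\le4\log\ell/\sqrt{\max(j,j_*)}\qquad\text{for all }j .
$$
The function $g$ of Lemma~\ref{lem:key} therefore satisfies
\begin{equation}\label{eq:gbound}
0\le g(x)\le8\log\ell\,\exp\{-\operatorname{dist}(x,[\log j_*,\log n])/2\}.
\end{equation}

Couple the $j$th sign with the $j$th step of $W^0$, independently over $j$, so that they differ with probability $|\mu_j|/2$. Then $W_j-W_j^0-\sum_{i\le j}\mu_i$ is a martingale with variance at most $2\sum_{i\le j}|\mu_i|=O(\sqrt j\log^2\ell)$. Apply Kolmogorov's inequality on dyadic ranges of $j$. The probability that this martingale exceeds $\ell^{-2}\sqrt j$ in absolute value for some $j\ge j_0$ is
$$
O(\ell^4j_0^{-1/2}\log^2\ell)=o(1).
$$
By \eqref{eq:neg}, replacing the $\mu_i$ by the $v_i$ changes $G_j$ by $O(\ell^{-5}\log^2\ell)$ for $j\le j_1$. Together with \eqref{eq:strong}, this gives, uniformly in $x\in\mathcal D$,
$$
W_j/\sqrt j=Z(x)+g(x)+O_p(\ell^{-2}),\qquad j=\lfloor e^x\rfloor .
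$$

Fix $d\ge3$ and put $Q=\sum_{i=1}^d(\theta g)^i/i!$. By \eqref{eq:gbound}, both $\sup Q$ and $\int_{\mathbb R\setminus\mathcal D}Q\,dx$ are bounded by a power of $\log\ell$. Using $e^{\theta g}\ge1+Q$, we obtain
\begin{equation}\label{eq:decomp}
\mathcal T_n\ge\int_{\mathcal D}(\mathcal Y-1)\,dx+\int_{\mathcal D}\mathcal YQ\,dx-o_p(\sqrt\ell).
\end{equation}
Lemma~\ref{lem:key} and \eqref{eq:energy} give
$$
\int_{\mathcal D}Q\,dx\ge\{4\gamma_db_*\lambda-o(1)\}\sqrt\ell .
$$
The second integral in \eqref{eq:decomp} has mean $\int_{\mathcal D}Q\,dx$. By \eqref{eq:intcov}, its variance is at most
$$
4\Psi(b_*)\int_{\mathcal D}Q^2\,dx\le4\Psi(b_*)\,(\sup Q)\int_{\mathcal D}Q\,dx ,
$$
which is negligible compared with the squared mean. So this integral equals $\{1+o_p(1)\}\int_{\mathcal D}Q\,dx$.

Combining \eqref{eq:clt}, \eqref{eq:decomp} and Step~4,
$$
\liminf_{n\to\infty}E_{m_n}\varphi_n^*\ \ge\ \Phi\left\{\frac{2\gamma_db_*\lambda}{\sqrt{\Psi(b_*)}}-z_\alpha\right\}.
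$$
As $d\to\infty$, the right-hand side tends to $\Phi(\kappa\lambda-z_\alpha)$. The sequence $m_n\in\mathcal A_n$ was arbitrary, so $\varphi_n^*$ attains the bound \eqref{eq:power}. \hfill$\square$

\end{document}
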